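# Limits of Polynomial-Time Algorithms for Online Chance Constrained Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well polynomial-time algorithms can solve the online resource allocation problem (RAP) with Gaussian chance constraints. Requests are i.i.d., coefficients are nonnegative, and the number of resources is part of the input. Chen et al. linearize this problem and observe that the optimality gap and the probability deviation are difficult to reduce together.

First, we determine this trade-off for asymptotically small requests. At confidence level $\eta$, an online algorithm with relative gap $\delta+o(1)$, where $\delta\le1/4$, has deviation at most $\eta-\Phi(2\sqrt\delta\,\Phi^{-1}(\eta))$. Unless NP ⊆ BPP, this curve is optimal for $\eta\ge0.89$, even offline. Under the same assumption, the best ratio with exact feasibility is $3/4$ for every $\eta>1/2$.

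Next, we consider $n$ requests with bounded revenues and means, capacities of order $n$, a fixed number of schemes, at most $\ln^2n$ resources, and standard deviations at most $\sigma\in[1,n^{1/3}]$. Under the randomized Exponential Time Hypothesis, the best polynomial-time offline gap with exact feasibility has order $\sigma\sqrt{n/\log n}$. The same holds online when $\sigma\ge(\log n)^{3/2}$. An algorithm that improves this gap by any power of $\log n$ has essentially the worst-case deviation of one that ignores the uncertainty.

## 1. Introduction

In the online RAP, $n$ requests arrive in sequence and compete for $m$ resources. Each request must be served at once by one of $k$ schemes, or rejected. The deterministic problem is well understood. With small requests in random order, efficient algorithms earn almost all of the offline revenue [2, 3]. With bounded i.i.d. inputs, the optimality gap is $O(\sqrt n)$ [4], which is tight in the worst case [5]. For a fixed distribution on finitely many types, the gap can be bounded by a constant [6].

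However, resource consumption is often known only through a prediction. Chen et al. [1] model it as Gaussian and require each capacity to hold with a prescribed probability. They linearize the resulting square-root constraints and prove $O(\sqrt n)$ bounds on the gap and the constraint violation. The square-root term is itself $O(\sqrt n)$, so these bounds do not control how far the holding probabilities fall below their targets. To reduce this *probability deviation* they add heuristic corrections, and they remark that it can hardly be reduced together with the gap.

Related approximation results concern other models. A single Gaussian knapsack constraint admits an approximation scheme [7] and a tractable nonconvex relaxation [8]. Cohen et al. [9] obtain the asymptotic factor $4/3$ for chance constrained bin packing with small items, and our constant $3/4$ has the same source. Xie and Ahmed [10] prove inapproximability for chance constrained covering under general distributions. We know of no earlier tight hardness result for many Gaussian packing constraints with small requests.

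This paper turns the remark of Chen et al. into theorems. Its contributions are the following.

1. For small requests and $\eta\ge0.89$, we determine the exact polynomial-time trade-off between gap and deviation, assuming NP ⊄ BPP. A single fixed linearization attains it online, so no efficient correction improves the worst case (Theorems 1 and 3).
2. For bounded inputs, we give a randomized search for a good linearization. It reduces the linearization error by a factor of order $\epsilon$ in time $(k+1)^{O(1/\epsilon^2)}$ times a polynomial, for any number of resources (Theorem 2).
3. Under the randomized Exponential Time Hypothesis (ETH), we show that the resulting factor $\sqrt{\log n}$ is all that polynomial time can gain. Slightly beyond this point, the achievable deviation jumps from $0$ to $\eta-1/2$ (Theorem 4).

## 2. Model Description

In this section, we state the problem, define two classes of inputs, and recall the online linear programming result that we use.

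### 2.1 Chance Constrained Problem

Requests are i.i.d. from an unknown distribution. The horizon $n$ and the capacities $b_j>0$ are known. Scheme $l$ of request $t$ earns $c_{tl}\ge0$. Its consumption of resource $j$ is Gaussian with mean $\bar a_{tjl}\ge0$ and variance $v_{tjl}$, independently across requests. These coefficients are revealed on arrival. Scheme $0$ denotes rejection and has zero coefficients.

A solution $x$ selects one scheme per request, and a *fractional* solution selects a distribution over schemes. Put

$$C(x)=\sum_{t,l}c_{tl}x_{tl},\qquad A_j(x)=\sum_{t,l}\bar a_{tjl}x_{tl},\qquad V_j(x)=\sum_{t,l}v_{tjl}x_{tl}.$$

Capacity $j$ holds with probability $P_j=\Phi((b_j-A_j)/\sqrt{V_j})$, read as $\mathbf 1[A_j\le b_j]$ if $V_j=0$. Fix $\eta\in(1/2,1)$ and let $z=\Phi^{-1}(\eta)$. The offline problem of [1] is to maximize $C(x)$ over integer solutions subject to

$$g_j(x):=A_j(x)+z\sqrt{V_j(x)}\le b_j,\qquad j=1,\dots,m. \tag{1}$$

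Let OPT be its value and ALG the revenue of an algorithm. We use the three measures of [1]:

$$\mathrm{Gap}=\mathbb E[\mathrm{OPT}-\mathrm{ALG}],\qquad \mathrm{Vio}=\|(g-b)^+\|_2,\qquad \mathrm{Dev}=\frac1m\sum_j(\eta-P_j)^+.$$

Algorithms may be randomized and always output an integer solution. An *offline* algorithm sees all requests in advance. Input data and fixed parameters, including $z$, are rational.

### 2.2 Two Settings

**Large-capacity setting.** For $\theta\in(0,1]$ and $L\ge1$, the class $\mathcal L(\theta,L)$ contains the instances that almost surely satisfy:

- (L1) $\bar a_{tjl}+z^2v_{tjl}/(\theta b_j)\le b_j/(L\ln 2m)$ for all $t,j,l$.
- (L2) Some optimal solution has $z\sqrt{V_j}\le\theta b_j$ for all $j$.

Requests are small when $L$ is large. The parameter $\theta$ bounds the share of capacity used as safety stock. Condition (L2) is automatic for $\theta=1$.

**Bounded setting.** For $d\in(0,1]$, the class $\mathcal B(\sigma,d)$ contains the instances with $c_{tl},\bar a_{tjl}\le1$, $v_{tjl}\le\sigma^2$ and $d_j:=b_j/n\ge d$. For constant $\sigma$, this is the scaling analyzed in [1].

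Algorithms know the parameters of the class.

### 2.3 Linear Problem

**Proposition 1** (Kesselheim et al. [3, Theorem 3]). *Consider $m$ linear packing constraints in which every coefficient is at most $1/B$ times its capacity. For a known number of requests in random order, there is a polynomial-time online algorithm that is always feasible. Its expected revenue is at least $1-O(\sqrt{\ln(2m)/B})$ times the fractional optimum.*

We call this algorithm PACK. It applies to i.i.d. requests by conditioning on their multiset.

## 3. Solution Algorithms

In this section, we give the algorithms that our lower bounds will match. All proofs are in the appendices.

### 3.1 Fixed Linearization for the Large-Capacity Setting

**Algorithm 1.** Given $\delta\in[0,\theta/4]$, run PACK on the constraints

$$A_j(x)+\frac{z^2V_j(x)}{\theta b_j}\le(1-\delta)b_j. \tag{2}$$

If $\theta b_j=z\sigma\sqrt n$ and all variances are $0$ or $\sigma^2$, the left side is exactly the linearization of [1]. Define

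$$D^*(\delta)=\eta-\Phi\big(2z\sqrt{\delta/\theta}\big).$$

**Theorem 1.** *On $\mathcal L(\theta,L)$, Algorithm 1 has $\mathbb E\,\mathrm{ALG}\ge(1-\delta-O(L^{-1/2}))\,\mathbb E\,\mathrm{OPT}$. On every run, $P_j\ge\Phi(2z\sqrt{\delta/\theta})$ for all $j$, so $\mathrm{Dev}\le D^*(\delta)$. In particular, (1) holds when $\delta=\theta/4$.*

### 3.2 Searched Linearization for the Bounded Setting

With bounded coefficients, we can choose a separate tangent to the square root for each resource. Enumerating these choices takes time exponential in $m$. The following search avoids that cost.

Let $\tau=z\sigma/\sqrt n$, which we may take rational by slightly increasing $\sigma$. Let $1/\epsilon\ge2$ be an integer. For a fractional solution on a set $S$ of requests, write $\bar C=C/|S|$, $\bar A_j=A_j/|S|$ and $Y_j=V_j/(|S|\sigma^2)$. For $r\in[\epsilon,1]^m$, define

$$G_j^r(x)=\bar A_j+\tau\frac{Y_j+r_j^2}{2r_j}=\bar A_j+\tau\sqrt{Y_j}+\tau\frac{(\sqrt{Y_j}-r_j)^2}{2r_j}. \tag{3}$$

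On the full sequence, the linear constraints $G_j^r\le d_j$ imply (1).

**Algorithm 2.** The input is $S$, a vector $f\in\mathbb R^m$ and a target $R$. Initialize each $\hat x_t$ to be uniform on the $k+1$ schemes. Repeat the following $I=\lceil\ln(k+1)/\epsilon^2\rceil+1$ times.

1. Let $r_j$ be the least positive multiple of $\epsilon$ with $r_j^2\ge Y_j(\hat x)$.
2. If some fractional $x$ has $\bar C(x)\ge R$ and $G_j^r(x)\le f_j+3\epsilon\tau$ for all $j$, return $r$.
3. Otherwise, use LP duality to find a distribution $\mu$ on resources such that $\mathbb E_{j\sim\mu}[G_j^r(x)-f_j]>3\epsilon\tau$ for every fractional $x$ with $\bar C(x)\ge R$.
4. Draw $j\sim\mu$ and a uniform sign $s$. Multiply each $\hat x_{tl}$ by $\exp(s\epsilon v_{tjl}/(r_j\sigma^2))$ and renormalize each $\hat x_t$. Round to a rational distribution, changing each entry by a factor of at most $\exp(\epsilon^2)$.

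The point $\hat x$ need not be feasible. It only serves to guess the variances of an optimal solution. When the test fails, the dual solution identifies resources on which the guess is poor. The analysis uses the entropy potential of multiplicative weights [11]. Bounding the number of corrections to a hidden object by its entropy is an idea that also appears in [12, 13].

**Proposition 2.** *Suppose a fractional $x^*$ has $\bar C(x^*)\ge R$ and $\bar A_j(x^*)+\tau\sqrt{Y_j(x^*)}\le f_j$ for all $j$. Then Algorithm 2 returns with probability at least $\frac12(k+1)^{-1/\epsilon^2}$.*

**Theorem 2.** *On $\mathcal B(\sigma,d)$, assume $z\sigma\le d\epsilon\sqrt n$. There are algorithms that always satisfy (1), run in time $(k+1)^{O(1/\epsilon^2)}$ times a polynomial in the input size, and achieve*

$$\text{(a) offline:}\quad \mathrm{Gap}=O\Big(\frac{\epsilon z\sigma\sqrt n}{d}+m\Big),$$

$$\text{(b) online:}\quad \mathrm{Gap}=O\Big(\frac{\epsilon z\sigma\sqrt n}{d}+\frac{k\sqrt{n\ln(2mn)}}{d\epsilon}\Big).$$

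Fix $k,d,z$, and suppose $m\le\ln^2n$ and $1\le\sigma\le n^{1/3}$. Taking $1/\epsilon=\lceil\sqrt{\ln n}\rceil$ gives polynomial time and an offline gap of $O(\sigma\sqrt{n/\log n})$. The online gap has the same bound if $\sigma\ge(\log n)^{3/2}$. For constant $\sigma$, the improvement concerns only the offline linearization error, since the $\Omega(\sqrt n)$ cost of online decisions remains.

## 4. Hard Instances

In this section, we show that both guarantees are tight. The lower bounds hold for offline algorithms, and hence for online ones.

In every construction, a request has a uniform type $u$ from a set $U$, every scheme other than rejection earns $1$, and $n=|U|h^2$ for an integer $h$. Let $h^2X_{ul}$ be the number of type-$u$ requests served by scheme $l\ge1$. Let $N_u$ be the number of type-$u$ arrivals, and put $\Delta=\max_u|N_u-h^2|$. Then

$$\mathbb E\Delta\le\Big(\sum_u\operatorname{Var}N_u\Big)^{1/2}\le h\sqrt{|U|}. \tag{4}$$

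A *Label Cover* instance is a bipartite multigraph $(U,W,E)$ without isolated vertices, with a map $\pi_e:[k]\to[k']$ on each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$. The *value* is the largest fraction of edges that a labeling satisfies. For every fixed $\beta>0$, the following hold with constant $k,k'$.

- (F1) Distinguishing value $1$ from value at most $\beta$ is NP-hard, even if all vertices of $U$ have the same degree [14, 15].
- (F2) Without the degree requirement, 3SAT of size $\nu$ reduces to this problem in polynomial time with $|E|\le\nu^{1+o(1)}$ [16].

We index resources by subsets of labels, in the spirit of set cover reductions [14]. Fix a rational $p=p_1/p_2\in(0,1)$. Create one resource $j$ for each edge and each $\omega\in[p_2]^{k'}$. Let $w_j$ be the endpoint of that edge in $W$, and let $T_j=\{i:\omega_i\le p_1\}$. For a uniform resource, $w_j$ is drawn in proportion to its degree, and each label lies in $T_j$ independently with probability $p$.

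Among the edges $e$ at $w_j$, let $\lambda_j(u)$ be the fraction that come from $u$. Let $\chi_j(u,l)$ be the fraction that come from $u$ and have $\pi_e(l)\in T_j$. Put

$$\rho_j=\sum_{u,l}\lambda_j(u)X_{ul},\qquad y_j=\sum_{u,l}\chi_j(u,l)X_{ul}.$$

**Proposition 3.** *(i) If accepted requests follow a labeling that satisfies every edge, then $y_j\in\{0,\rho_j\}$ for all $j$. (ii) If the value is at most $\beta$ and $\Delta\le h^2$, then every solution has $\frac1m\sum_j|y_j-p\rho_j|\le\sqrt\beta$.*

Table 1 gives the coefficients, with $\kappa=z\sigma$. In both settings, the load of a resource contains a multiple of $\sqrt{y_j}-y_j$, which vanishes at $0$ and $1$. A perfect labeling pools the risk and avoids this cost. Without a good labeling, most resources must pay it.

**Table 1.** Coefficients of scheme $l$ for type $u$ on resource $j$.

| Setting | Mean | Variance | Capacity |
|---|---|---|---|
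| I | $\lambda_j(u)-\theta\chi_j(u,l)$ | $\theta^2h^2\chi_j(u,l)/z^2$ | $h^2$ |
| II | $1-\kappa\chi_j(u,l)/h$ | $\sigma^2\chi_j(u,l)$ | $n$ |

### 4.1 Lower Bound I (Large-Capacity Setting)

**Theorem 3.** *Assume NP ⊄ BPP. Fix $z,\theta,L$ and $0\le\delta<\theta/4$. Suppose a polynomial-time offline algorithm has $\mathbb E\,\mathrm{ALG}\ge(1-\delta)\mathbb E\,\mathrm{OPT}$ throughout $\mathcal L(\theta,L)$.*

*(a) If $z^2\ge3\theta/2$, it cannot guarantee $\mathbb E\,\mathrm{Dev}\le D$ on this class for any constant $D<D^*(\delta)$.*

*(b) For every $z>0$, it cannot guarantee $\min_jP_j\ge\eta'$ on every run for any constant $\eta'>\Phi(2z\sqrt{\delta/\theta})$.*

The condition in (a) holds for all $\theta$ when $\eta\ge0.89$. By Theorems 1 and 3, the best ratio under (1) tends to $1-\theta/4$ as $L\to\infty$. With no assumption on the safety stock, it is $3/4$, whereas linear constraints allow ratio $1$. For example, if $\theta=1$ and $\eta\approx95\%$, giving up $1\%$ of the revenue buys a worst-case confidence of only about $63\%$.

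### 4.2 Lower Bound II (Bounded Setting)

We use randomized ETH in its sparse form [17]: for some $c_0>0$, no bounded-error algorithm decides 3SAT with $\nu$ variables and at most $\nu$ clauses in time $O(2^{c_0\nu})$.

**Theorem 4.** *Assume randomized ETH. Fix $z>0$, and let $\sigma=\sigma(n)\in[1,n^{1/3}]$ be an integer computable in time polynomial in $n$. On the instances of $\mathcal B(\sigma,1/2)$ with $m\le\ln^2n$, no polynomial-time offline algorithm guarantees either of the following.*

*(a) $\mathrm{Gap}+\mathbb E\,\mathrm{Vio}=o(\sigma\sqrt{n/\log n})$, even for $k=2$.*

*(b) $\mathrm{Gap}=O(\sigma\sqrt n/(\log n)^{1/2+\alpha})$ and $\mathbb E\,\mathrm{Dev}\le D$, for constants $\alpha>0$ and $D<\eta-1/2$. Here $k$ is a constant depending on $D$ and $z$.*

Part (a) matches Theorem 2. The constant in (b) is also exact. Ignore the variances, take a basic optimal solution of the resulting LP, and reject its at most $m$ split requests. This gives $\mathrm{Gap}\le m$ and $\mathrm{Dev}\le\eta-1/2$.

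## 5. Conclusion

We have determined, under standard complexity assumptions, how far efficient algorithms can improve on linearization in two settings. With small requests and $\eta\ge0.89$, a fixed linearization already gives the optimal trade-off between gap and deviation. With bounded inputs and a fixed number of schemes, its error can be reduced by a factor of order $\sqrt{\log n}$, and no further. Our hard instances use schemes that consume many resources, so the thresholds remain open when each scheme uses only one.

## Appendix A. Proofs for Section 3

To *scale* a fractional solution means to multiply its accepted mass by a common factor and reject the remainder.

### A.1 Proof of Theorem 1

The optimal solution in (L2) has $z^2V_j/(\theta b_j)\le z\sqrt{V_j}$. Scaling it by $1-\delta$ therefore satisfies (2). By (L1), Proposition 1 applies with $B=\frac34L\ln2m$, which gives the revenue bound. Every solution of (2) has

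$$b_j-A_j\ge\delta b_j+\frac{z^2V_j}{\theta b_j}\ge2z\sqrt{\delta V_j/\theta},$$

which gives the bound on $P_j$. ∎

### A.2 Proof of Proposition 2

Let $\Psi=\frac1{|S|}\sum_t\mathrm{KL}(x_t^*\|\hat x_t)$ and $M=\exp(-\Psi/\epsilon^2)\le1$. Initially $M\ge M_0:=(k+1)^{-1/\epsilon^2}$.

Consider an iteration that does not return, and put

$$Q_j=\frac{Y_j(x^*)-Y_j(\hat x)}{\epsilon r_j}.$$

Step 1 gives $0\le r_j^2-Y_j(\hat x)\le2\epsilon r_j$. By (3) and the inequality $(\sqrt Y-r)^2\le|Y-r^2|$,

$$G_j^r(x^*)-f_j\le\tau\frac{|Y_j(x^*)-r_j^2|}{2r_j}\le\epsilon\tau\Big(\frac{|Q_j|}2+1\Big).$$

Step 3 therefore implies $\mathbb E_\mu|Q_j|>4$.

Write $a=\epsilon/r_j\le1$. For $v\in[0,1]$ we have $\exp(sav)\le1+sav+a^2v$. So the logarithms of the normalizers in step 4 have average at most $(sa+a^2)Y_j(\hat x)$. Including the rounding, $\Psi$ decreases by at least

$$sa\big(Y_j(x^*)-Y_j(\hat x)\big)-a^2Y_j(\hat x)-\epsilon^2\ge\epsilon^2(sQ_j-2).$$

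By Jensen's inequality, the update multiplies $M$ in conditional expectation by at least

$$\mathrm e^{-2}\,\mathbb E_\mu\cosh Q_j\ge\mathrm e^{-2}\cosh4>\mathrm e.$$

Hence $\mathrm e^{-i}M$, evaluated after $i$ updates and frozen on return, is a submartingale. Its final value is at most $1$ if the algorithm returns, and at most $\mathrm e^{-I}\le M_0/2$ otherwise. Thus $M_0\le\Pr[\text{return}]+M_0/2$. ∎

### A.3 Proof of Theorem 2

Define SEARCH$(S,f)$ as follows. For each $R\in\{0,1/n,\dots,1\}$, run Algorithm 2 independently $\lceil2(k+1)^{1/\epsilon^2}\ln n\rceil$ times. Keep a vector $r$ returned for the largest successful $R$, or the all-one vector if no run succeeds.

Suppose $x^*$ satisfies $\bar A_j+\tau\sqrt{Y_j}\le f_j$ for all $j$. By Proposition 2, with probability at least $1-1/n$ there is a fractional $x$ with

$$\bar C(x)\ge\bar C(x^*)-1/n,\qquad G_j^r(x)\le f_j+3\epsilon\tau\quad\text{for all }j. \tag{5}$$

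A bound on $G_j^r$ is a packing constraint with coefficients $\tilde a_{tjl}=\bar a_{tjl}+\tau v_{tjl}/(2r_j\sigma^2)$. Since $\tau\le d\epsilon\le d/2$, we have $\tilde a_{tjl}\le2$ and $d_j-\tau r_j/2\ge3d/4$.

**(a)** Run SEARCH on all requests with $f_j=d_j$, and take $x^*$ optimal. Scaling the solution in (5) by $(1+4\epsilon\tau/d)^{-1}$ gives $G_j^r\le d_j$. The LP with these constraints therefore has value at least $\mathrm{OPT}-1-4n\epsilon\tau/d$.

This LP has $n+m$ rows, so a basic optimal solution splits at most $m$ requests. Reject those requests. The result satisfies (1) for any $r$. Failure of SEARCH adds at most $1$ to the gap.

**(b)** If $n<4/\epsilon^2$, rejecting everything meets the bound. Otherwise, let $S_1$ be the first $n_1=\lceil\epsilon^2n\rceil$ requests and $S_2$ the remaining $n_2$. Then $n_1\le\frac54\epsilon^2n$ and $n_2\ge n/2$. Let $\zeta=K_0k\sqrt{\ln(2mn)/n_1}$ for a large absolute constant $K_0$. The algorithm has three steps.

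1. Serve $S_1$ by PACK with constraints $A_j\le n_1d_j$.
2. Compute $r=\mathrm{SEARCH}(S_1,f)$ with $f_j=d_j+2\zeta+\epsilon\tau$.
3. Serve $S_2$ by PACK with coefficients $\tilde a$ and capacities
$$b_j'=b_j-n\tau r_j/2-\sum_{t\in S_1,\,l}\tilde a_{tjl}x_{tl}.$$

*Feasibility.* The last sum is at most $n_1d_j+n_1\tau/(2\epsilon)$. Hence

$$b_j'\ge n_2(d_j-\tau r_j/2)-n\epsilon\tau\ge nd/8. \tag{6}$$

Step 3 is thus well defined. The full solution has $G_j^r\le d_j$, so it satisfies (1).

*Transfer between samples.* Let $\mathcal Z(S)$ be the convex set of vectors $(\bar C,\bar A,Y)$ attained by fractional solutions on $S$. Its support function is

$$\gamma\mapsto\frac1{|S|}\sum_{t\in S}\max_{0\le l\le k}\gamma^\top\varphi_{tl},$$

where $\varphi_{tl}\in[0,1]^{2m+1}$ lists the revenue, means and normalized variances. Over $\|\gamma\|_1\le1$, each of the $k$ nonzero linear classes has Rademacher complexity at most $\sqrt{2\ln(4m+2)/|S|}$ by Massart's lemma. The complexity of their maximum is at most the sum of their complexities [18, Lemma 9.1].

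By symmetrization and McDiarmid's inequality, with probability at least $1-1/n$ the support functions for $S_1$, $S_2$ and $S_1\cup S_2$ are all within $\zeta/2$ of their common expectation, uniformly over $\|\gamma\|_1\le1$. On this event, the three sets are pairwise within Hausdorff distance $\zeta$ in $\ell_\infty$.

*Revenue.* On that event, transfer the offline optimum to a fractional $x^*$ on $S_1$. It has $\bar C(x^*)\ge\mathrm{OPT}/n-\zeta$ and $\bar A_j(x^*)\le d_j+\zeta$. Since $\tau\sqrt\zeta\le(\epsilon\tau+\zeta)/2$, it also has

$$\bar A_j(x^*)+\tau\sqrt{Y_j(x^*)}\le d_j+\zeta+\tau\sqrt\zeta\le f_j.$$

Scaling $x^*$ shows that the LP in step 1 has value at least $(n_1/n)\mathrm{OPT}-O(n\zeta/d)$.

If SEARCH succeeds, transfer the solution in (5) to $S_2$. There it has

$$\bar C\ge\mathrm{OPT}/n-2\zeta-1/n,\qquad G_j^r\le d_j+4\zeta+4\epsilon\tau.$$

By (6) and scaling, the LP in step 3 has value at least $(n_2/n)\mathrm{OPT}-O(n(\zeta+\epsilon\tau)/d)$. The two failure events reduce the expected sum of the LP values by $O(1)$.

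Conditional on steps 1 and 2, the requests in $S_2$ are still i.i.d. Proposition 1 therefore applies to both runs of PACK. Each loses $O(\sqrt{n\ln(2m)/d})$ in expectation against its LP. The total gap is $O(n(\zeta+\epsilon\tau)/d)$, as claimed. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 3

For (i), every edge at $w_j$ projects the chosen label to the label of $w_j$. Thus $y_j=\rho_j$ if that label is in $T_j$, and $y_j=0$ otherwise.

For (ii), let $y_{wi}$ be the average of $\sum_{l:\pi_e(l)=i}X_{ul}$ over the edges $e=(u,w)$ at $w$. Then $\rho_j=\sum_iy_{w_ji}$ and $y_j=\sum_{i\in T_j}y_{w_ji}$.

Since $\Delta\le h^2$, we have $\sum_lX_{ul}\le2$ and $\sum_iy_{wi}\le2$. Independently give each $u$ label $l$ with probability $X_{ul}/2$, and each $w$ label $i$ with probability $y_{wi}/2$. Assign any leftover probability arbitrarily. The expected fraction of satisfied edges is at least $\frac14\mathbb E_j\sum_iy_{w_ji}^2$, where $j$ is uniform. This quantity is therefore at most $\beta$, and

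$$\mathbb E_j(y_j-p\rho_j)^2=p(1-p)\,\mathbb E_j\sum_iy_{w_ji}^2\le\beta.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Proof of Theorem 3

**(a)** By increasing $\delta$ slightly, assume that it is positive and rational, with $\delta<\theta/4$ and $D<D^*(\delta)$ still holding. Set

$$p=\frac{\delta}{\theta(1-\delta)}<\frac13.$$

Let $\beta,\xi\in(0,1)$ be small constants, chosen below. Apply row I of Table 1 to an instance from (F1). Take the least integer $h$ with $h\ge\sqrt{|U|}/\xi^2$ and $h^2\ge L\ln2m$. The instance has polynomial size, and

$$A_j=h^2(\rho_j-\theta y_j),\qquad z\sqrt{V_j}=\theta h^2\sqrt{y_j}. \tag{7}$$

The left side of (L1) equals $\lambda_j(u)\le1$, so (L1) holds. The resources with $T_j=\emptyset$ force every $\rho_j$ to be at most $1$ in any feasible solution. Since $y_j\le\rho_j$, (L2) also holds.

*Step 1: a convex function.* By (7), when $y_j>0$ the deviation of resource $j$ is $\psi(\rho_j,y_j)$, where

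$$\psi(\rho,y)=\Big(\eta-\Phi\Big(z\,\frac{1-\rho+\theta y}{\theta\sqrt y}\Big)\Big)^+.$$

Put $q=1-\theta p\ge2/3$ and $a=\theta\sqrt p$. For $0<\rho\le1$, define

$$H(\rho)=\frac{1-q\rho}{a\sqrt\rho},\qquad F(\rho)=\eta-\Phi(zH(\rho)).$$

Then $\psi(\rho,p\rho)\ge F(\rho)$, the function $F$ is increasing, and $F(1-\delta)=D^*(\delta)$. The sign of $F''$ is the sign of

$$4a^3\rho^{7/2}\big(z^2HH'^2-H''\big)=z^2(1-q\rho)(1+q\rho)^2-a^2\rho(3+q\rho).$$

We have $1-q\rho\ge\theta p=a^2/\theta$. Also,

$$\rho(3+q\rho)\le\tfrac32q\rho(3+q\rho)\le\tfrac32(1+q\rho)^2.$$

So $F$ is convex when $z^2\ge3\theta/2$. Let $\Lambda$ be its tangent line at $1-\delta$.

*Step 2: a linear bound on the deviation.* There is a constant $K_1$, depending only on $z,\theta,\delta$, such that whenever $\rho_j\le2$,

$$(\eta-P_j)^+\ge\Lambda(\rho_j)-K_1\big(|y_j-p\rho_j|+(\rho_j-1)^+\big). \tag{8}$$

Indeed, $\Lambda\le F$ and $F(0+)=\eta-1<0$. Hence $\Lambda\le0$ on some interval $[0,\rho_0]$ with $0<\rho_0\le1$, and (8) is immediate there. If $\rho_j\ge\rho_0$ and $y_j\le p\rho_0/2$, then $|y_j-p\rho_j|\ge p\rho_0/2$, so the right side is negative for large $K_1$.

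In the remaining case, $(\rho_j,y_j)$ lies in the rectangle $[\rho_0,2]\times[p\rho_0/2,2]$, on which $\psi$ is Lipschitz. Compare it with $(\rho',p\rho')$, where $\rho'=\min(\rho_j,1)$. The inequality $\psi(\rho',p\rho')\ge\Lambda(\rho')$ then gives (8).

*Step 3: the test.* Sample the requests, run the algorithm, and compute the bounded statistic

$$Z=\mathrm{Dev}-\Lambda(\mathrm{ALG}/n).$$

Suppose the Label Cover value is $1$. Serve up to $h^2$ requests of each type according to a perfect labeling. Then $\rho_j\le1$. By (7) and Proposition 3(i), $g_j/h^2$ is either $\rho_j$ or $(1-\theta)\rho_j+\theta\sqrt{\rho_j}$, so this solution is feasible. It rejects at most $|U|\Delta$ requests, and (4) gives $\mathbb E\,\mathrm{OPT}\ge(1-\xi)n$. Thus

$$\mathbb EZ\le D-\Lambda(1-\delta-\xi)=D-D^*(\delta)+O(\xi).$$

Suppose instead that the value is at most $\beta$. By (4), $\Delta\le\xi h^2$ with probability at least $1-\xi$, and then every $\rho_j\le1+\xi$. Equal degrees in $U$ give $\frac1m\sum_j\rho_j=\mathrm{ALG}/n$. Averaging (8) and using Proposition 3(ii), we obtain

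$$\mathbb EZ\ge-O(\sqrt\beta+\xi).$$

The implied constants do not depend on $\beta$ or $\xi$. For small enough $\beta$ and $\xi$, the two cases differ by a positive constant. A constant number of independent runs distinguishes them with bounded error. By (F1), NP ⊆ BPP, a contradiction.

**(b)** By decreasing $\eta'$ if necessary, write $\eta'=\Phi(sz)$ with $2\sqrt{\delta/\theta}<s\le1$. Take an instance with confidence level $\Phi(2)$, multiply its variances by $4/z^2$, and give it to the algorithm at confidence level $\Phi(z)$. This preserves (1), (L1) and (L2).

In the original instance, the output has $P_j\ge\Phi(2s)$ for all $j$. Its deviation is at most

$$\Phi(2)-\Phi(2s)<\Phi(2)-\Phi\big(4\sqrt{\delta/\theta}\big).$$

This contradicts (a) with $z=2$. ∎

### B.3 Proof of Theorem 4

Suppose such an algorithm exists, and take a formula with $\nu$ variables and at most $\nu$ clauses. Both reductions below have $|U|,m\le\nu^{1+o(1)}$. Set $h=2^{\lceil c\nu\rceil}$. Choose the constant $c>0$ so small that generating the requests and running the algorithm take time $O(2^{c_0\nu})$. As $\nu\to\infty$, we have $\log n=\Theta(\nu)$, $m\le\ln^2n$ and $\kappa=o(h)$. In particular, all means lie in $[0,1]$.

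Write $\Gamma=(n-C(x))/(\kappa h)\ge0$ for the normalized number of rejections. For any weights $\chi_j(u,l)\in[0,1]$, row II of Table 1 gives

$$g_j-b_j=\kappa h\big(\sqrt{y_j}-y_j-\Gamma\big),\qquad P_j=\Phi\Big(z\,\frac{\Gamma+y_j}{\sqrt{y_j}}\Big)\ \text{ if }y_j>0. \tag{9}$$

Given a labeling of $U$, its *reference solution* rejects the last $J=\lceil2\kappa\Delta/h\rceil$ requests and serves all others by their labels. For large $\nu$ we have $\kappa\le h/2$, so $J\le n$ and every type satisfies

$$\sum_lX_{ul}\ge1-\frac{\Delta+J}{h^2}\ge1-\frac{J}{\kappa h}=1-\Gamma. \tag{10}$$

If $y_j=0$ or $y_j\ge1-\Gamma$, then $\sqrt{y_j}-y_j\le\Gamma$, so constraint $j$ holds. If the reference solution is feasible for every sequence, (4) gives

$$\mathbb E[n-\mathrm{OPT}]\le1+2\kappa\sqrt{|U|}=o(\kappa h). \tag{11}$$

**(a)** Let $U$ be the set of variables, with scheme $1$ for true and scheme $2$ for false. For each variable $u$, create a row-II resource whose $\chi_j$ is the indicator of the pair $(u,1)$. For each clause, let $\chi_j$ be the indicator of its at most three literals. Give this resource the row-II means, zero variances and capacity $n-\kappa h\ge n/2$. It satisfies

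$$g_j-b_j=\kappa h(1-y_j-\Gamma). \tag{12}$$

Suppose the formula is satisfiable. By (9), (10) and (12), the reference solution of a satisfying assignment is feasible. Since $h=\Theta(\sqrt{n/\log n})$, the assumed guarantee and (11) show that the output has

$$\mathbb E\big[\Gamma+\mathrm{Vio}/(\kappa h)\big]=o(1).$$

By Markov's inequality, with probability $1-o(1)$ this nonnegative quantity is at most $0.1$ and $\Delta\le0.01h^2$.

On that event, (9) gives $\sqrt{X_{u1}}-X_{u1}\le0.1$. Hence $X_{u1}<0.02$ or $X_{u1}>0.78$. Declare $u$ true exactly in the second case. By (12), each clause has a literal $(u,l)$ with $X_{ul}\ge0.3$. If $l=1$, then $u$ is true. If $l=2$, then $X_{u1}\le0.71$, so $u$ is false. We have found a satisfying assignment, contrary to ETH.

**(b)** Since $D<\eta-1/2$, we can fix a small rational $p>0$ with

$$D':=(1-p)\big(\eta-\Phi(4z\sqrt p)\big)>D.$$

Apply (F2) with $\beta=p^4/16$, and use row II of Table 1. Now $h\ge\sqrt n/(\log n)^{1/2+o(1)}$, so the assumed gap is $o(\kappa h)$. Consider the statistic $Z=\mathrm{Dev}+\mathbf 1[\Gamma>p]$ of the output.

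If the formula is satisfiable, Proposition 3(i) and (10) show that the reference solution of a perfect labeling is feasible. By (11), the output has $\mathbb E\Gamma=o(1)$. Therefore $\mathbb EZ\le D+o(1)$.

Suppose the formula is unsatisfiable. By (4), $\Delta\le h^{3/2}$ with probability $1-o(1)$. If also $\Gamma\le p$, then for all $j$,

$$|\rho_j-1|\le(\Delta+p\kappa h)/h^2=o(1).$$

Proposition 3(ii) then gives $\frac1m\sum_j|y_j-p|\le p^2/2$ for large $\nu$. So at least a fraction $1-p$ of the resources have $y_j\in[p/2,3p/2]$. By (9), each of them has $P_j\le\Phi(4z\sqrt p)$, and hence $\mathrm{Dev}\ge D'$. If instead $\Gamma>p$, then $Z\ge1$. Therefore $\mathbb EZ\ge D'-o(1)$.

A constant number of runs decides satisfiability with bounded error, contrary to ETH. ∎
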